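# An Algebraic Account of Recurrent Language Models under Arbitrary Scan Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Do the algebraic limits of a recurrent language model survive when its recurrence is computed by a parallel scan? Rounded arithmetic is not associative, so a scan computes a different function and can even recognize non-regular languages. Accordingly, the wreath-product theorem of Nowak, Cotterell and Boumasmoud assumes step-by-step evaluation. We extend it to arbitrary bracketings, chosen separately for each length, position, layer and channel. Every recognized language with a neutral letter is regular, and its syntactic monoid divides a wreath product with one factor per layer. This also restricts all recognized regular languages. For floating-point diagonal state-space models, we prove matching converses, determine the regular languages of the Blelloch scan, and find the exact depth needed for each finite group.

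## 1 Introduction

Finite monoids describe the limits of recurrent language models with some precision. Diagonal state-space models (SSMs) with nonnegative multipliers recognize the star-free languages but not parity (Sarrof et al., 2024), and in fixed precision they fail even on $(aa)^*$ (Alsmann et al., 2026). The depth that complex diagonal SSMs need to track a group is governed by its subnormal series (Shakerinava et al., 2026). Nowak et al. (2026) give a general theorem that takes rounding into account: the syntactic monoid of a recognized language divides the wreath product of the layers' transition monoids. They deduce that floating-point diagonal SSMs realize only trivial groups with nonnegative multipliers, and only $2$-groups with signed ones.

Their theorem requires *recurrence-consistent* evaluation, in which each update finishes before the next begins. Yet architectures such as Mamba (Gu and Dao, 2024) are designed for parallel scans (Hillis and Steele, 1986; Blelloch, 1990), which regroup the updates. With rounding, a scanned model is no longer a finite automaton. Yau et al. (2025) study how to execute such non-associative scans, and Park et al. (2026) treat arbitrary reduction orders in feedforward networks. For state tracking, Petty et al. (2026) leave the effect of evaluation order to future work. Li et al. (2026) classify the regular languages of rotary transformers under left-to-right summation, and note that their proofs do not apply to pairwise summation.

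This paper proves the divisibility theorem for every bracketing, keeping one wreath factor per layer (Theorem 3.4). Transition monoids are replaced by monoids built from the translations of the non-associative operation. The conclusion concerns languages with a neutral letter, which include all modular counters and monoid word problems. Some such restriction is unavoidable (Example 4.2). A corollary covers all regular languages, and both results also apply to causal attention with arbitrary positional encodings.

Collapse in the presence of a neutral letter is known as the Crane Beach property, and we take the use of Ramsey's theorem from that literature (Barrington et al., 2005; Krebs and Sreejith, 2012). The closest ideas are those on finite-degree predicates (Paperman, 2015; Cadilhac and Paperman, 2017), whose role is played here by causality. Those results concern first-order or associative quantifiers. Our additional step extracts a monoid product from an arbitrary evaluation tree.

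As a case study, we classify floating-point diagonal SSMs exactly (Theorems 4.4 and 4.5). Among regular languages, the bracketing can supply the position modulo a constant and nothing more. The Blelloch scan supplies exactly the moduli that are powers of two.

## 2 Algebraic Preliminaries

### 2.1 Languages and Monoids

We write $M(L)$ for the syntactic monoid of $L\subseteq\Sigma^*$ and $\eta:\Sigma^*\to M(L)$ for its syntactic morphism. For $s\ge1$, put
$$M_s(L)=\eta\big((\Sigma^s)^*\big).$$
A monoid $M$ **divides** $M'$, written $M\prec M'$, if it is a homomorphic image of a submonoid of $M'$. The class $\mathbf{Ap}$ of **aperiodic** monoids consists of the finite monoids whose subgroups are trivial. The class $\overline{\mathbf G}_2$ consists of those whose subgroups are $2$-groups.

**Definition 2.1.** A letter $e$ is **neutral** for $K\subseteq\Gamma^*$ if $xey\in K\iff xy\in K$ for all words $x,y$.

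**Definition 2.2.** A **restriction** of $L$ is a language $\{w\in\Gamma^*:u\,h(w)\,v\in L\}$, where $u,v\in\Sigma^*$ and the morphism $h:\Gamma^*\to\Sigma^*$ sends all letters to words of one positive length. In particular, $L$ is a restriction of itself.

### 2.2 Wreath Products

Monoids act on the right. Following Nowak et al. (2026), the **wreath product** $(M,Z)\wr(M',Z')$ consists of the pairs $(m,\phi)$ with $m\in M$ and $\phi:Z\to M'$, acting by
$$(z,z')\cdot(m,\phi)=(z\cdot m,\;z'\cdot\phi(z)).$$
When no set is specified, a monoid acts on itself. Appendix D collects the standard facts we use.

### 2.3 Magmas

**Definition 2.3.** A **magma** is a set $S$ with a binary operation $\circ$. Its **translation monoid** $T(S)\le S^S$ is generated by the maps $x\mapsto x\circ s$ and $x\mapsto s\circ x$ for $s\in S$. We put
$$\widehat T(S)=T(S)\times T(S)^{\mathrm{op}},$$
where $\mathrm{op}$ reverses the multiplication.

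The monoid $T(S)$ is also called the multiplication monoid (Beaudry, 1998). If all subtrees hanging off a path in an expression are held fixed, the map from the value at the bottom of the path to the value at its top belongs to $T(S)$.

## 3 Scheduled RNNs

### 3.1 Scheduled Cores

**Definition 3.1.** A **scheduled core** has a finite input set $X$, a finite output set $Y$, a finite magma $S$ and a width $c$. For every length $n$ and position $1\le t\le n$, it has the following data.

- There are $c$ **gates**. A gate is a finite ordered binary tree in which each leaf carries a position in $\{1,\dots,t\}$ and a map $X\to S$. From left to right the positions are nondecreasing, and each of $1,\dots,t$ occurs.
- There is a **readout** $g_{n,t}:S^c\times X\to Y$.

On input $x_1\cdots x_n$, a leaf with position $j$ applies its map to $x_j$, and internal nodes apply $\circ$. The output at $t$ is $g_{n,t}$ applied to the $c$ root values and $x_t$.

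**Definition 3.2.** A **scheduled RNN** $\mathcal A$ of depth $N$ is a sequence of $N$ scheduled cores. The first reads the input word, each later core reads the outputs of its predecessor, and the last has output set $\{0,1\}$. A nonempty word belongs to $L(\mathcal A)$ if the last output is $1$. Membership of the empty word is specified separately.

**Remark 3.3 (No uniformity).** Trees, leaf maps and readouts may depend arbitrarily on $n$ and $t$. Trees at different positions need not share any subexpression. Wiring maps and residual connections are absorbed into the readouts. Appendix B gives examples.

### 3.2 The Divisibility Theorem

**Theorem 3.4 (Divisibility).** *Let $\mathcal A$ be a scheduled RNN with magmas $S_1,\dots,S_N$, and let $K$ be a restriction of $L(\mathcal A)$ with a neutral letter. Then $K$ is regular, and there are integers $m_1,\dots,m_N$ such that*
$$M(K)\;\prec\;\widehat T(S_1)^{m_1}\wr\cdots\wr\widehat T(S_N)^{m_N}.$$
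*The same holds if $K$ has a neutral letter and merely agrees with a restriction of $L(\mathcal A)$ at infinitely many lengths.*

*Proof sketch.* Measure positions from the end of the word. By causality, only a bounded number of gates can see a letter at a given distance. We can therefore choose sparse locations for the non-neutral letters from right to left, dealing with finitely many trees at each choice. Ramsey's theorem arranges the remaining locations along one branch of each tree. A second application makes the translations along that branch independent of location, so that a single wreath factor records their product. The full proof is in Appendix C.

### 3.3 Regular Languages

**Corollary 3.5.** *If $L=L(\mathcal A)$ is regular, there is $s\ge1$ such that every simple group dividing $M_s(L)$ divides some $T(S_\ell)$.*

*Proof.* The subsets of $M(L)$ form a finite monoid, so $\eta(\Sigma^s)=\eta(\Sigma^{2s})$ for some $s$. Then $\eta(\Sigma^s)$ is a semigroup and $M_s(L)=\eta(\Sigma^s)\cup\{1\}$. Hence every nontrivial subgroup $G$ of $M_s(L)$ lies in $\eta(\Sigma^s)$.

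For each $g\in G$, choose $h(g)\in\Sigma^s$ with $\eta(h(g))=g$. Consider the restrictions
$$K_{u,v}=\{w\in G^*:u\,h(1_G)\,h(w)\,v\in L\}.$$
Membership depends only on the product of $w$ in $G$. Thus $1_G$ is neutral and $M(K_{u,v})$ is a quotient of $G$. Distinct elements of $G$ are separated by some context $(u,v)$, so $G$ embeds in a finite product of these quotients. Apply Theorem 3.4 and Corollary D.2. ∎

## 4 The Impact of the Schedule

### 4.1 Floating-Point Scans

Fix a binary floating-point format $\mathbb F$ of precision $p$, with rounding to nearest and ties to even. It contains $\pm\infty$ and one NaN, and we identify $\pm0$. Write $\oplus,\otimes$ for its operations. Our constructions assume that $p\ge8$ and that $2^{-p}$ and $2^{p+1}$ are normal numbers. This holds for bfloat16 and for IEEE half, single and double precision.

A scan composes affine updates with the operation
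$$(a,b)\circ(a',b')=\big(a'\otimes a,\;(a'\otimes b)\oplus b'\big).$$
Let $S_\pm$ be this magma on $\mathbb F^2$. Let $S_+$ be the submagma in which the first component is nonnegative or NaN.

**Definition 4.1.** A **diagonal SSM** is a scheduled RNN whose gates are **channels**. A channel has an initial state $z^\circ$ and a map $x\mapsto(a(x),b(x))$. Its state at time $t$ is the second component of a bracketing of
$$(0,z^\circ)\circ(a(x_1),b(x_1))\circ\cdots\circ(a(x_t),b(x_t)).$$
The readout is an arbitrary function of the channel states and $x_t$. These parameters do not depend on $n$ or $t$. The SSM is **nonnegative** if it uses $S_+$, and **signed** if it uses $S_\pm$. A **schedule** specifies the bracketing for every length, time, core and channel.

The **sequential** schedule brackets from the left and gives $z_t=(a(x_t)\otimes z_{t-1})\oplus b(x_t)$, the semantics of Nowak et al. (2026). The **dyadic** schedule is that of the Blelloch scan. It cuts $1,\dots,t$ into blocks of decreasing size according to the binary expansion of $t$. It evaluates each block by a perfect binary tree, and applies the block values to $(0,z^\circ)$ from left to right.

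**Example 4.2 (Loss of regularity).** Put $Q=2^p$, so that $Q\oplus1=Q$ and $Q\oplus2>Q$. Over $\{0,1\}$, take one channel with $z^\circ=Q$, $a(x)=1$ and $b(x)=x$. Accept when the state exceeds $Q$. Under the dyadic schedule, $10^j1$ is accepted exactly when both ones lie in the same block, that is, when $j+2$ is a power of two. The language is not regular, so Theorem 3.4 fails without the neutral letter.

**Remark 4.3 (Circuit bounds do not suffice).** For bits $x,y$, put $\sigma=(x\oplus y)\oplus(-1)$. Then
$$(\sigma\oplus(-Q))\oplus Q=x\wedge y,\qquad ((\sigma\oplus Q)\oplus(-Q))\oplus1=x\vee y.$$
After padding with zeros, one dyadic channel thus evaluates any logarithmic-depth formula written out on its input, including a formula for parity. Its language lies outside $\mathsf{AC}^0$ (Furst et al., 1984), so the upper bounds below cannot come from a simulation in that class.

### 4.2 Exact Expressivity

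Let $\mathbf V=\mathbf{Ap}$ for nonnegative SSMs and $\mathbf V=\overline{\mathbf G}_2$ for signed SSMs. The next two theorems are proved in Appendix E.

**Theorem 4.4 (Languages).** *The following hold for diagonal SSMs over $\mathbb F$.*

1. *Under any fixed schedule, a language $L$ with a neutral letter is recognizable if and only if $M(L)\in\mathbf V$.*
2. *Under the dyadic schedule, a regular language $L$ is recognizable if and only if $M_{2^k}(L)\in\mathbf V$ for some $k$. For signed SSMs this is equivalent to $M(L)\in\mathbf V$.*
3. *A regular language $L$ is recognizable under some schedule if and only if $M_s(L)\in\mathbf V$ for some $s$. One schedule serves for all these languages.*

For nonnegative SSMs, the condition in part 1 is star-freeness (Schützenberger, 1965). The condition in part 3 describes the regular languages in $\mathsf{AC}^0$ (Barrington et al., 1992). Thus $(aa)^*$ becomes recognizable under the Blelloch scan, $(aaa)^*$ requires another schedule, and parity is impossible under every schedule.

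The **word problem** of a finite group $G$ is the set of words over $G$ with product $1$.

**Theorem 4.5 (Depth).** *Fix any schedule and $N\ge1$. A signed diagonal SSM of depth $N$ can recognize the word problem of $G$ if and only if there is a series*
$$G=G_0\trianglerighteq G_1\trianglerighteq\cdots\trianglerighteq G_N=1$$
*whose factors are elementary abelian $2$-groups, possibly trivial.*

In particular, $\mathbb Z/2^k\mathbb Z$ needs exactly $k$ layers for $k\ge1$, whatever the schedule. The statement parallels the criterion of Shakerinava et al. (2026) for complex diagonal SSMs, where the factors are arbitrary abelian groups.

## 5 Conclusion

A rounded parallel scan need not be a finite automaton, but it obeys a wreath-product bound on every task that permits neutral padding. For floating-point diagonal SSMs, this bound determines both which groups can be tracked and the depth each requires. Neither answer depends on the bracketing.

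## References

- Alsmann, E., Noori, L., and Lange, M. On the expressiveness of state space models via temporal logics. arXiv:2601.19467, 2026.
- Barrington, D. A. M., Compton, K., Straubing, H., and Thérien, D. Regular languages in NC¹. *JCSS* 44, 1992.
- Barrington, D. A. M., Immerman, N., Lautemann, C., Schweikardt, N., and Thérien, D. First-order expressibility of languages with neutral letters or: The Crane Beach conjecture. *JCSS* 70, 2005.
- Beaudry, M. Languages recognized by finite aperiodic groupoids. *Theoretical Computer Science* 209, 1998.
- Blelloch, G. E. Prefix sums and their applications. Technical report CMU-CS-90-190, 1990.
- Cadilhac, M. and Paperman, C. A crevice on the Crane Beach: Finite-degree predicates. arXiv:1701.02673, 2017.
- Eilenberg, S. *Automata, Languages, and Machines*, Vol. B. Academic Press, 1976.
- Furst, M., Saxe, J. B., and Sipser, M. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory* 17, 1984.
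- Gu, A. and Dao, T. Mamba: Linear-time sequence modeling with selective state spaces. *COLM*, 2024.
- Hillis, W. D. and Steele, G. L. Data parallel algorithms. *CACM* 29, 1986.
- Krasner, M. and Kaloujnine, L. Produit complet des groupes de permutations et problème d'extension de groupes, II–III. *Acta Sci. Math. (Szeged)* 14, 1951.
- Krebs, A. and Sreejith, A. V. Non-definability of languages by generalized first-order formulas over (N,+). arXiv:1204.6179, 2012.
- Krohn, K. and Rhodes, J. Algebraic theory of machines I. *Trans. AMS* 116, 1965.
- Li, X., Sha, Z., Huang, S., Yang, X., and Zhou, Z. Rotary transformers recognize no new regular languages. arXiv:2612.47198, 2026.
- Nowak, F., Cotterell, R., and Boumasmoud, R. An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765, 2026.
- Paperman, C. Finite-degree predicates and two-variable first-order logic. arXiv:1507.05175, 2015.
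- Park, Y., Hwang, G., Lee, W., and Park, S. Expressive power of floating-point neural networks with arbitrary reduction orders and inexact activation implementations. arXiv:2605.28704, 2026.
- Petty, J., Merrill, W., and Sabharwal, A. A fine-grained hierarchy and benchmark for state tracking in language models. arXiv:2611.03094, 2026.
- Sarrof, Y., Veitsman, Y., and Hahn, M. The expressive capacity of state space models: A formal language perspective. *NeurIPS*, 2024.
- Schützenberger, M.-P. On finite monoids having only trivial subgroups. *Information and Control* 8, 1965.
- Shakerinava, M., Khavari, B., Ravanbakhsh, S., and Chandar, S. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.
- Yau, M., et al. Sequential-parallel duality in prefix scannable models. arXiv:2506.10918, 2025.

## A Limitations

Precision, width and depth are fixed, and the trees may not depend on the letters of the input. Leaves must appear in temporal order. We therefore cover neither permuted summation nor the fully unrolled convolutional form of a selective SSM, in which one multiplier occurs in many terms.

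The proof gives no explicit length at which a model must fail, and we do not classify the non-regular languages. Our constructions use arbitrary finite readouts, as the general framework of Nowak et al. (2026) allows. For the particular wiring in their case study we claim only the upper bounds.

## B Common Types of Scheduled Cores

**Sequential cores.** A finite core of Nowak et al. (2026) is obtained by taking $S$ to be its transition monoid. Then $T(S)$ is a quotient of $S^{\mathrm{op}}\times S$, so passing to translations introduces no new simple groups.

**Linear recurrences.** For a dense, block-diagonal or complex recurrence, take $S$ to be the matrix–vector pairs under rounded composition. Every prefix algorithm that combines adjacent intervals unfolds into gates. This includes the Blelloch and Hillis–Steele scans and their chunked combinations.

**Causal attention.** At fixed precision, a head forms a maximum, a normalizer and weighted sums over $j\le t$. Each term depends on $x_j$, on $(n,t,j)$, and on finitely valued data at $t$, namely $x_t$, the maximum and the normalizer. Provide gates for every possible value of these data, and let the readout select the correct ones in turn.

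The magma is $(\mathbb F,\max)\times(\mathbb F,\oplus)$, with NaN propagating. Its translations are coordinatewise increasing in the sense of Lemma E.1, so its translation monoid is aperiodic. Hence, for every positional encoding and every bracketing of the sums, each recognized language with a neutral letter is star-free. Each recognized regular language has some $M_s(L)$ aperiodic. This includes pairwise summation, although it does not decide the question of Li et al. (2026) whether rotary encodings add regular languages under that rule.

## C Proof of the Divisibility Theorem

We use König's lemma and Ramsey's theorem for triples: every finite coloring of the three-element subsets of an infinite set is constant on the triples of some infinite subset.

### C.1 Removing the restriction

**Lemma C.1.** *Every restriction of $L(\mathcal A)$ is recognized by a scheduled RNN with the same depth and magmas.*

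*Proof.* For $w=w_1\cdots w_n$, cut $u\,h(w)\,v$ into the blocks $h(w_i)$, attaching $u$ to the first and $v$ to the last. Block lengths are bounded independently of $n$.

The new position $i$ carries the tuple of old values in block $i$ and evaluates all gates of that block. Relabel each leaf by its block, and precompose its map with extraction of the appropriate entry. In the first core, that entry is determined by $w_i$, $i$ and $n$. Leaf positions remain nondecreasing and cover $1,\dots,i$. Pad tuples and lists of gates to a fixed size. The last core outputs the last old value of its block. ∎

We may thus assume that $L(\mathcal A)$ agrees with $K\subseteq\Gamma^*$ on an infinite set $I$ of lengths. Let $e$ be neutral for $K$.

### C.2 Patterns and summaries

Fix a nonprincipal ultrafilter on $\mathbb N$ containing $I$. A property holds for **almost all** $n$ if it holds on a set in this ultrafilter. Finitely many such properties hold simultaneously for almost all $n$. A sequence in a finite set takes exactly one value for almost all $n$, which we call its **limit**.

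In a word of length $n$, position $t$ has **distance** $n-t$. A **pattern** is a map $w:\mathbb N\to\Gamma$ with finite support $\{r:w(r)\ne e\}$. For large $n$ it specifies the word $w(n-1)\cdots w(0)$.

Let $x^\ell_{n,r}(w)$ be the output of core $\ell$ at distance $r$ on this word, and let $x^\ell_r(w)$ be its limit. Level $0$ is the input itself. By causality, these values depend only on the restriction of $w$ to $[r,\infty)$.

Consider a finite deterministic automaton over $\Gamma$, with states $Z$ and initial state $z^\circ$, in which $e$ acts as the identity. Write $z_p(w)$ for its state after reading the letters of $w$ at distances greater than $p$, farthest first.

**Definition C.2.** Such an automaton, together with an infinite set $D\subseteq\mathbb N$, is a **summary** of level $\ell$ if the following holds.

> $(\star)$ For each $p\in D$ and $r\le p$, among patterns supported in $D$, the value $x_r^\ell(w)$ is determined by $z_p(w)$ and the restriction of $w$ to $[r,p]$.

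Suppose $(Z,D)$ summarizes level $\ell-1$. Put $S=S_\ell$ and $T=T(S)$. Let $\Theta$ be the finite set of maps $\theta:Z\times\Gamma\to T$ with $\theta(z,e)=1$ for all $z$. Define an automaton on
$$Z'=Z\times(T\times T^{\mathrm{op}})^\Theta$$
with initial state $(z^\circ,1)$ and transitions
$$(z,\kappa)\cdot a=\Big(z\cdot a,\;\kappa\,\big(\theta(z,a),\theta(z,a)\big)_{\theta\in\Theta}\Big).\tag{C.1}$$
It records the product of each $\theta$ along the run of $Z$, in both orders. The letter $e$ acts as the identity. We write $z'_p(w)$ for its states, and show that it summarizes level $\ell$ on a subset of $D$.

### C.3 One gate

Fix $d\in D$, a distance $r\le d$, and one gate index of core $\ell$. Let $f(w)$ be the limit value of that gate at distance $r$. Fix also $z^*\in Z$ and $\gamma\in\Gamma$. Call $w$ **admissible** if $z_d(w)=z^*$ and $w(d)=\gamma$.

**Lemma C.3.** *Every infinite $P\subseteq D\cap(d,\infty)$ has an infinite subset $P'$ such that, among admissible patterns supported in $P'\cup\{d\}$, the value $f(w)$ is determined by $z'_d(w)$.*

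*Proof.* **Finding a branch.** For $p\in P$ and $n>p$, mark the leftmost leaf at distance $p$ in the gate for length $n$. Given three marked leaves, consider the lowest common ancestor of the left two and that of the right two. Both are ancestors of the middle leaf. They are distinct, since that leaf lies in the right subtree of one and the left subtree of the other.

Color each triple from $P$ according to which ancestor is higher for almost all $n$. Choose a homogeneous sequence $p_0<p_1<\cdots$, and put $d_k=p_{5k+3}$ for $k\ge1$.

Fix $m\ge1$, and consider the finitely many admissible patterns supported in $\{d,d_1,\dots,d_m\}$. Choose one length $n>p_{5m+7}$ at which the following all equal their limits:

- the colors of the triples among $p_0,\dots,p_{5m+7}$;
- the values of the gate on these patterns;
- the values of level $\ell-1$ on these patterns, at distances at most $p_{5m+7}$.

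In the tree for this length, let $\lambda_j$ be the marked leaf at distance $p_j$. Let $v_i$ be the lowest common ancestor of $\lambda_i$ and $\lambda_{i+1}$, and let $\Lambda_i$ be the interval of leaves below $v_i$. By homogeneity, $v_0,\dots,v_{5m+6}$ strictly descend or strictly ascend along one branch.

In the descending case, $\lambda_j\in\Lambda_i$ exactly when $j\ge i$. In the ascending case, this holds exactly when $j\le i+1$. A leaf whose distance lies in $(p_j,p_{j+1}]$ is between $\lambda_{j+1}$ and $\lambda_j$, possibly equal to the former. Since each $\Lambda_i$ is an interval, both cases give:

> $(\dagger)$ Membership of this leaf in $\Lambda_i$ has one truth value for all $i\le j-2$, and the opposite value for all $i\ge j+2$.

**Factoring along the branch.** Call a leaf *active* if its distance lies in $(p_7,d_m]$. Every other leaf has the same value on all patterns under consideration. For distances above $d_m$, this follows from causality. For distances at most $p_7$, it follows from $(\star)$, since $z_{p_7}(w)=z^*$ and $w$ is fixed on $[0,p_7]$.

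An active leaf has $7\le j\le5m+2$ in $(\dagger)$, so it belongs to exactly one of $\Lambda_5$ and $\Lambda_{5m+5}$. Hence the lower of $v_5,v_{5m+5}$ has a constant value, and the root value is a fixed function of the value at the higher one.

For $1\le k\le m$, the path between $v_{5k}$ and $v_{5k+5}$ applies an element $C_k(w)\in T$. This element is determined by the leaves in the symmetric difference of $\Lambda_{5k}$ and $\Lambda_{5k+5}$. By $(\dagger)$, an active leaf there has $5k-1\le j\le5k+6$, so its distance lies in $(p_{5k-1},p_{5k+7}]$. The only possible support point in that interval is $d_k$. Applying $(\star)$ at $p_{5k+7}$ gives
$$C_k(w)=\theta_k\big(z_{d_k}(w),w(d_k)\big)$$
for some map $\theta_k:Z\times\Gamma\to T$.

Put $M=T$ in the descending case and $M=T^{\mathrm{op}}$ in the ascending case. This choice does not depend on $m$. With products in $M$, there is a map $\alpha:M\to S$ such that
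$$f(w)=\alpha\Big(\theta_m\big(z_{d_m}(w),w(d_m)\big)\cdots\theta_1\big(z_{d_1}(w),w(d_1)\big)\Big)\tag{C.2}$$
for every admissible $w$ supported in $\{d,d_1,\dots,d_m\}$.

Call $(\theta_1,\dots,\theta_m)$ *valid* if some $\alpha$ has this property. Initial segments of valid sequences are valid: when $w(d_m)=e$, the leftmost factor is the constant $\theta_m(z^\circ,e)$, which can be absorbed into $\alpha$. There are valid sequences of every length, and finitely many choices for each entry. By König's lemma we may fix an infinite sequence $\theta_1,\theta_2,\dots$ whose initial segments are all valid.

**Removing the dependence on location.** Define, for $i\le j$ and for $i<k<j$ respectively,
$$\iota_{i,j}(z)=\theta_{j-1}(z,e)\cdots\theta_i(z,e),\qquad \pi_{i,k,j}(z,a)=\iota_{k+1,j}(z)\,\theta_k(z,a)\,\iota_{i,k}(z\cdot a),$$
where an empty product is $1$. Color each triple $i<k<j$ by the map $\pi_{i,k,j}$. Choose a homogeneous sequence $h_0<h_1<\cdots$ of color $\pi$, and put $\iota(z)=\pi(z,e)$.

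Since $\pi_{i,k,j}(z,e)=\iota_{i,j}(z)$, we have
$$\pi_{h_2,h_3,h_4}(z,e)\,\pi_{h_0,h_1,h_2}(z,a)=\pi_{h_0,h_1,h_4}(z,a),$$
$$\pi_{h_2,h_3,h_4}(z,a)\,\pi_{h_0,h_1,h_2}(z\cdot a,e)=\pi_{h_0,h_3,h_4}(z,a).$$
Therefore, for all $z$ and $a$,
$$\iota(z)\,\pi(z,a)=\pi(z,a)=\pi(z,a)\,\iota(z\cdot a).\tag{C.3}$$

Let $P'=\{d_{h_1},d_{h_3},d_{h_5},\dots\}$. Define $\theta\in\Theta$ by $\theta(z,a)=\pi(z,a)$ for $a\ne e$. For an admissible $w$ supported in $P'\cup\{d\}$, let $\Pi(w)$ be the product in $M$ of the values of $\theta$ along the run on the letters beyond $d$. By (C.1), this is a coordinate of $z'_d(w)$.

Apply (C.2) with $m=h_{2j}-1$ for a sufficiently large $j$. The factors with indices in $[h_{2i},h_{2i+2})$ multiply to $\pi(z,a)$, where $a$ is the letter at $d_{h_{2i+1}}$ and $z$ is the state before it. By (C.3), the groups with $a=e$ are absorbed by their neighbors. Thus
$$f(w)=\alpha\big(\iota(z^\circ)\,\Pi(w)\,\iota_{1,h_0}(z^*)\big).$$
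Any two such patterns can be treated with the same $j$, and hence the same $\alpha$. So $\Pi(w)$ determines $f(w)$. ∎

### C.4 Induction on depth

**Lemma C.4.** *There is an infinite $D'\subseteq D$ such that $(Z',D')$ summarizes level $\ell$.*

*Proof.* Put $P_0=D$. Given $P_{i-1}$, let $q_i=\min P_{i-1}$. Starting from $P_{i-1}\setminus\{q_i\}$, apply Lemma C.3 with $d=q_i$ successively to every distance $r\le q_i$, every gate index, and every pair $(z^*,\gamma)$. There are finitely many applications, and each conclusion survives passage to a subset. Call the resulting infinite set $P_i$. Let $D'=\{q_1,q_2,\dots\}$, so that $q_j\in P_i$ for $j>i$.

Let $r\le p\in D'$, and let $d$ be the least element of $D'$ with $d\ge r$. Take $w$ supported in $D'$. By causality, we may replace its letters at distances below $d$ by $e$ without changing any value at distance $r$.

By construction, all limit gate values at distance $r$ are determined by $z'_d(w)$ and $w(d)$. So is $x_r^{\ell-1}(w)$, by $(\star)$. The readout $g_{n,n-r}$ is the same map for almost all $n$. Hence $x_r^\ell(w)$ is determined by $z'_d(w)$ and $w(d)$. Since $r\le d\le p$, these are in turn determined by $z'_p(w)$ and the restriction of $w$ to $[r,p]$. ∎

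*Proof of Theorem 3.4.* The one-state automaton with $D=\mathbb N$ summarizes level $0$. Applying Lemma C.4 $N$ times gives a summary $(Z,D)$ of level $N$. By (C.1), its transition monoid is a submonoid of
$$\widehat T(S_1)^{m_1}\wr\cdots\wr\widehat T(S_N)^{m_N},$$
where $m_\ell$ is the size of the set $\Theta$ at step $\ell$.

Suppose two words lead to the same state of $Z$. Place the letters of each, in order, at distances in $D\setminus\{\min D\}$, with $e$ elsewhere. By $(\star)$ with $p=\min D$ and $r=0$, the two patterns have the same limit output. For almost all $n$, this output decides membership of the padded words in $K$. As $e$ is neutral, the original words are both in $K$ or both outside it.

Thus $Z$, with suitable accepting states, recognizes $K$. It follows that $M(K)$ divides its transition monoid. ∎

## D Groups and Cascades

The facts in this section are classical (Eilenberg, 1976).

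**Lemma D.1.** *A subgroup $G$ of a finite wreath product $(M,Z)\wr(M',Z')$ has a normal subgroup $G_0$ such that $G/G_0$ is isomorphic to a subgroup of $M$, and $G_0$ to a subgroup of a direct power of $M'$.*

*Proof.* Let $(f,\phi_0)$ be the identity of $G$, and let $G_0$ be the kernel of the projection to $M$. Since $f$ is idempotent, $(f,\phi)\mapsto\phi|_{Z\cdot f}$ is a morphism on $G_0$. It is injective because $\phi(z)=\phi_0(z)\,\phi(z\cdot f)$. ∎

A group dividing a finite monoid is a quotient of one of its subgroups, and every group is isomorphic to its opposite. With the Jordan–Hölder theorem, this gives the following.

**Corollary D.2.** *A simple group dividing a direct or wreath product of finite monoids divides one of the factors. The same groups divide $M$ and $M^{\mathrm{op}}$. In particular, $\mathbf{Ap}$ and $\overline{\mathbf G}_2$ are closed under these operations and under division.*

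**Theorem D.3 (Krohn and Rhodes, 1965).** *Every finite transformation monoid $(M,Z)$ divides a wreath product of flip-flops and simple groups dividing $M$. A flip-flop consists of the identity and the two constant maps on a two-element set.*

**Theorem D.4 (Krasner and Kaloujnine, 1951).** *If $G=G_0\trianglerighteq\cdots\trianglerighteq G_N=1$, then $G$ embeds in $(G_0/G_1)\wr\cdots\wr(G_{N-1}/G_N)$.*

## E Case Study: Scanned Diagonal State Space Models

### E.1 Translation monoids

The next lemma extends the monotonicity argument of Nowak et al. (2026) from state updates to translations on both sides.

**Lemma E.1.** *The monoid $T(S_+)$ is aperiodic. Every subgroup of $T(S_\pm)$ is an elementary abelian $2$-group.*

*Proof.* Call a self-map of $\mathbb F$ *increasing* if it fixes NaN and is nondecreasing on the points it does not send to NaN. Define *decreasing* likewise. These properties compose by the rule of signs. The increasing maps form an aperiodic monoid $O$, since each orbit either reaches NaN or is monotone in a finite chain. Adding a constant is increasing. Multiplying by $a$ is decreasing if $a<0$, and increasing otherwise.

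The two translations by $(a',b')$ send $(a,b)$ to
$$\big(a'\otimes a,\;(a'\otimes b)\oplus b'\big)\quad\text{and}\quad\big(a\otimes a',\;(a\otimes b')\oplus b\big).$$
Both have the form $(a,b)\mapsto(\phi(a),\psi_a(b))$, where $\phi$ is increasing or decreasing, and the $\psi_a$ are all increasing or all decreasing. Composition preserves this form.

When $\phi$ and all $\psi_a$ are increasing, the map lies in the aperiodic monoid $(O,\mathbb F)\wr(O,\mathbb F)$. Every element of $T(S_+)$ is the restriction of such a map, and every square in $T(S_\pm)$ is such a map. So subgroups of the first monoid are trivial, and those of the second have exponent at most $2$. ∎

### E.2 Upper bounds

Necessity in parts 1 and 3 of Theorem 4.4 follows from Theorem 3.4 and Corollary 3.5, using Lemma E.1 and Corollary D.2.

For necessity in Theorem 4.5, the word problem has a neutral letter and syntactic monoid $G$. So $G$ is a quotient of a subgroup of the $N$-fold wreath product in Theorem 3.4. By Lemmas D.1 and E.1 and induction on $N$, that subgroup has a series of the required form. The quotient $G$ inherits one.

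It remains to treat the dyadic schedule.

**Lemma E.2.** *If a regular language $L$ is recognized under the dyadic schedule, then $M_{2^k}(L)\in\mathbf V$ for some $k$.*

*Proof.* For a word $w$, let $\tau_w$ send each tuple of initial states of all channels to the tuple of their states after $w$. A channel's final state is obtained from its initial state by maps $y\mapsto(a\otimes y)\oplus b$, one for each block. The block values $(a,b)$ depend only on $w$ and on the initial states of lower cores. All such maps generate a monoid in $\mathbf V$, by the proof of Lemma E.1. Hence every $\tau_w$ lies in one wreath product $W\in\mathbf V$.

Suppose $2^k$ divides $|u|$ and $|v|<2^k$. For $1\le j\le|v|$, the tree at time $|u|+j$ is the tree for the first $j$ positions of $v$, with its initial leaf replaced by the tree for $u$. By induction over the cores, the model processes $v$ as if restarted from the states reached after $u$. Consequently
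$$\tau_{uv}=\tau_u\tau_v.\tag{E.1}$$
Moreover, if $v$ is nonempty, acceptance of $uv$ depends only on $\tau_u$ and $v$.

The finite sets
$$R_k=\{(\eta(w),\tau_w):2^k\text{ divides }|w|\}$$
decrease with $k$, so they equal a fixed set $R$ from some $k_0$ on. Every element of $R$ therefore has representatives whose lengths are divisible by arbitrarily high powers of two. This has two consequences.

- The set $R$ is closed under products. Represent the second factor by $v$ with $2^{k_0}$ dividing $|v|$. Represent the first by $u$ with $|u|$ divisible by a sufficiently high power of two, and apply (E.1).
- If $(m,\tau),(m',\tau)\in R$ and $v$ is nonempty, then $m\eta(v)\in\eta(L)$ if and only if $m'\eta(v)\in\eta(L)$.

Choose $i,j\ge1$ with $\tau^i=\tau^{i+j}$ for all $\tau\in W$. We can take $j=1$ when $\mathbf V=\mathbf{Ap}$, and $j$ a power of two otherwise.

Let $w$ be nonempty with $2^{k_0}$ dividing $|w|$, and let $x,y$ be any words. Write $w=w_1w_2$, where $w_2$ is nonempty and $2^{k_0}$ divides $|xw_1|$. Then
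$$xw^{r+1}y=xw_1(w_2w_1)^r\,w_2y.$$
By the first consequence, $\big(\eta(xw_1(w_2w_1)^r),\,\tau_{xw_1}\tau_{w_2w_1}^r\big)\in R$. Its second component is the same for $r=i$ and $r=i+j$. By the second consequence, $xw^{i+1}y\in L$ if and only if $xw^{i+j+1}y\in L$.

Thus $m^{i+1}=m^{i+j+1}$ throughout $M_{2^{k_0}}(L)$, and all its subgroups have exponent dividing $j$. ∎

If $g$ belongs to a subgroup of $M(L)$, then $g^{2^k}$ generates a subgroup of $M_{2^k}(L)$. Hence $M_{2^k}(L)\in\overline{\mathbf G}_2$ if and only if $M(L)\in\overline{\mathbf G}_2$, as asserted in part 2.

### E.3 Lower bounds

In the constructions below, readouts pass on all information needed by later cores. Building SSMs from flip-flops follows Sarrof et al. (2024). We need a version that is correct for every bracketing.

**Lemma E.3.** *Let a finite automaton have its transition monoid in $\mathbf V$. Some diagonal SSM of the corresponding kind outputs its state at every position, under every schedule.*

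*Proof.* By Theorem D.3, the automaton is simulated by a cascade of bits. Each bit is kept, reset or flipped, according to the current letter and the previous values of earlier bits. Flips are unnecessary when $\mathbf V=\mathbf{Ap}$.

These updates are the pairs $(1,0)$, $(0,0)$, $(0,1)$ and $(-1,1)$. The four pairs are closed under $\circ$, and no rounding occurs. One channel therefore computes a bit sequence $y_t$ under every bracketing.

Later bits also need $y_{t-1}$, which one more core supplies. For each $\sigma\in\{0,1\}$, use a channel with the pair $(0,1)$ when $y_t=\sigma$, and $(\frac12,0)$ otherwise. Its initial state is $1$ if $y_0=\sigma$, and $0$ otherwise. Induction on the tree shows the following.

- A bracketing of $k\ge1$ copies of $(\frac12,0)$ has value $(\rho,0)$.
- A bracketing of a sequence ending in $(0,\beta)$ followed by $k\ge0$ such copies has value $(0,\beta\rho)$.

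In both statements, $\rho=1$ if $k=0$, $\rho=\frac12$ if $k=1$, and $0\le\rho\le\frac14$ if $k\ge2$. The state is thus $\frac12$ exactly when $y_{t-1}=\sigma\ne y_t$. The two channels and $y_t$ determine $y_{t-1}$. ∎

Applied to the minimal automaton, this proves sufficiency in part 1 of Theorem 4.4.

For sufficiency in Theorem 4.5, use the embedding of Theorem D.4. Each factor is a vector of bits that are only kept or flipped, so it occupies one core. Its previous value is determined by its new value and the core's input. No additional cores are needed, and the depth is $N$.

**Lemma E.4.** *Let $L$ be regular with $M_s(L)\in\mathbf V$. Suppose that, under a given schedule, some initial nonnegative cores mark exactly the positions divisible by $s$. Then $L$ is recognizable under that schedule.*

*Proof.* Use an automaton with states $(\beta,m)\in\Sigma^{<s}\times M_s(L)$, starting from the empty buffer and $m=1$. An unmarked letter is appended to $\beta$ if $|\beta|<s-1$, and is ignored otherwise. A marked letter $a$ multiplies $m$ on the right by $\eta(\beta a)$ if $|\beta|=s-1$, and in all cases empties the buffer.

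On the buffer alone, $y^s$ and $y^{s+1}$ act identically for every word $y$. The transition monoid therefore lies in the wreath product of an aperiodic monoid with $M_s(L)$, and so belongs to $\mathbf V$. On correctly marked input, $m\eta(\beta)$ is the image of the word read so far. Apply Lemma E.3. ∎

**Marks for every modulus.** Define a schedule as follows. In the first core, channel $s\ge2$ at times divisible by $s$ first combines the terms at positions $1$ and $2$, and then proceeds from the left. All other bracketings are sequential.

Give channel $s$ the initial state $Q=2^p$ and the constant pair $(1,1)$. Its state is at least $Q+2$ when $s$ divides $t$, and equals $Q$ otherwise. The case $s=1$ needs no channel. With Lemma E.4, this proves sufficiency in part 3.

**Marks under the dyadic schedule.** Put $H=2^{p-1}$ and $a=5\cdot2^{-p}$. Consider a channel with constant pair $B_0=(a,H)$ and initial state $H+2$. Its block values are $B_{j+1}=B_j\circ B_j$. The floating-point numbers in $[H,2H]$ are exactly the integers.

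Since $a\otimes H=\frac52$ and ties go to even, $B_1=(a_1,H+2)$ with $a_1=a\otimes a$. In the absence of overflow, rounding at most doubles a nonnegative number. Hence, for $0\le a'\le a_1$,
$$a'\otimes(H+2)\le4a^2\,2^p=100\cdot2^{-p}<\tfrac12.$$
By induction, every $B_j$ with $j\ge1$ has the form $(a_j,H+2)$ with $0\le a_j\le a_1$, and it fixes the state $H+2$.

On the other hand, $a(H+2)=\frac52+10\cdot2^{-p}$, and $\frac52+8\cdot2^{-p}$ is representable. So $a\otimes(H+2)$ lies in $(\frac52,3]$, and $B_0$ sends $H+2$ to $H+3$. The state is therefore $H+2$ at even times and $H+3$ at odd times.

Now suppose the multiples of $2^k$ are marked. In the next core, use $B_0$ at marked positions and $(1,0)$ elsewhere. The latter is an exact two-sided identity on finite pairs, so each aligned block of length $2^k$ evaluates to $B_0$. The state at time $2^kt'$ then reveals the parity of $t'$, and the readout can mark the multiples of $2^{k+1}$.

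Induction on $k$ and Lemma E.4 give sufficiency in part 2. This completes the proofs of Theorems 4.4 and 4.5. ∎
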